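# A Short Proof of Wright's Reduced QP Theorem for Monotone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright showed that a monotone linear complementarity problem over a closed convex cone can be solved through a reduced convex quadratic program when two conditions hold: the cone splits along a pair of orthogonal subspaces, and the operator has self-adjoint diagonal blocks and a skew off-diagonal part with respect to that pair. We give a short proof of his theorem under the same hypotheses. A single reflection turns the stationarity equation of the quadratic program into a formula for the residual of the complementarity problem, and both assertions of the theorem are read off from this formula.

**Key words.** Linear Complementarity, Convex Quadratic Programming, Closed Convex Cones, $J$-Symmetric Operators

## 1. Introduction

This note concerns the main theorem of Wright [10, Theorem 2]. It applies to a monotone linear complementarity problem (LCP) whose cone and operator are compatible with a subspace $T$, in the sense of (4) and (5) below. It says that every primal-dual solution of a certain reduced quadratic program (QP) yields a solution of the LCP, and that the primal part alone is a solution if the operator is strictly monotone on $T^\perp$. We prove the theorem by multiplying the stationarity equation of the QP by the reflection in $T$.

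The reduced QP belongs to the line of dual programs studied by Dorn [6] and Cottle [4], and over cones by Bazaraa and Goode [2]. Robinson [8] gives a related reduction for variational inequalities. The closest earlier proofs work one block at a time. They split the stationarity equation in two, and use one half to substitute a multiplier for a primal variable. Wright argues in this way, as do Forsgren, Gill, and Wong [7, Proposition 2.1] for a class of QPs with equality and bound constraints. The symmetry on which we rely is also known: it is called $J$-symmetry in the literature on saddle point problems [1, 3]. Our contribution is only its use to shorten the proof.

The gain is that the splitting, the substitution, and the subsequent reassembly are replaced by one identity, equation (10). No coordinates are introduced, and none of the lemmas of [10] is invoked. The one outside result needed for the theorem is that a closed convex cone equals its bipolar.

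Section 2 fixes notation and recalls two elementary facts about cones. Section 3 contains the proof. Section 4 relates it to the block argument and illustrates the role of the hypotheses.

## 2. Background

We work in $\mathsf R^n$ with an inner product $\langle\cdot,\cdot\rangle$, and write $M^*$ for the adjoint of a linear operator $M$. The operator is *monotone* if $\langle d,Md\rangle\ge0$ for all $d$. It is *strictly monotone* on a subspace if this inequality is strict for all nonzero $d$ in the subspace.

All cones are convex and contain $0$, so they are closed under addition. The polar of a cone $C$ is
$$C^\circ=\{s\mid \langle s,c\rangle\le0\text{ for all }c\in C\}.$$
If $C$ is closed, then $C^{\circ\circ}=C$ [9, Theorem 14.1]. The normal cone $N_C(y)$ is empty for $y\notin C$. For $y\in C$, it consists of those $s$ with $\langle s,c-y\rangle\le0$ for all $c\in C$. Testing with $c=0$ and $c=2y$ gives the familiar description
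$$s\in N_C(y)\iff y\in C,\quad s\in C^\circ,\quad \langle y,s\rangle=0. \tag{1}$$
If $E$ is a self-adjoint operator, then $\langle s,Ec\rangle=\langle Es,c\rangle$, and so
$$s\in(EC)^\circ\iff Es\in C^\circ. \tag{2}$$
In particular, $EC\subset C$ implies $EC^\circ\subset C^\circ$, because then $C^\circ\subset(EC)^\circ$.

Given a closed convex cone $K$, an operator $M$, and a vector $q$, the LCP asks for $x$ such that
$$x\in K,\qquad q-Mx\in K^\circ,\qquad \langle x,q-Mx\rangle=0. \tag{3}$$

## 3. The Reduced QP and Its Reflection

Let $P$ and $\bar P=I-P$ be the orthogonal projections onto a subspace $T$ and its complement $T^\perp$. Wright's hypotheses [10, (13) and (17)] are that, for some operator $R$ and some self-adjoint monotone operators $S$ and $Q$,
$$M=PSP+PR\bar P-\bar PR^*P+\bar PQ\bar P, \tag{4}$$
and that
$$PK\subset K,\qquad \bar PK\subset K. \tag{5}$$
The reduced QP is
$$\min_x\ \tfrac14\langle x,(M+M^*)x\rangle-\langle Pq,x\rangle\quad\text{subject to}\quad \bar P(q-Mx)\in\bar PK^\circ,\quad Px\in PK. \tag{6}$$
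As in [10, (23)], a *primal-dual solution* of (6) is a triple $(x,u,v)$ that satisfies the Karush-Kuhn-Tucker (KKT) conditions
$$\tfrac12(M+M^*)x-Pq-M^*\bar Pu+Pv=0, \tag{7a}$$
$$u\in N_{\bar PK^\circ}\big(\bar P(q-Mx)\big), \tag{7b}$$
$$v\in N_{PK}(Px). \tag{7c}$$
Feasibility of $x$ is implicit in (7b) and (7c). Given such a triple, we set
$$x^*=Px+\bar Pu,\qquad r=\bar P(q-Mx), \tag{8}$$
and show that $x^*$ solves the LCP.

Let $J=P-\bar P=2P-I=I-2\bar P$ be the reflection in $T$. By (4), the operator
$$MJ=PSP-\bar PQ\bar P-(PR\bar P+\bar PR^*P)$$
is self-adjoint, which means that $JM^*=MJ$. Hence
$$\tfrac12J(M+M^*)=\tfrac12(JM+MJ)=MP-\bar PM,\qquad JM^*\bar P=-M\bar P. \tag{9}$$
Multiplying (7a) by $J$, and using $JP=P$, we obtain $MPx-\bar PMx-Pq+M\bar Pu+Pv=0$. Since $Pq=q-\bar Pq$, this says that
$$q-Mx^*=Pv+r. \tag{10}$$

By (1), (2), and (5), conditions (7c) and (7b) give, respectively,
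$$
\begin{aligned}
&Px\in PK\subset K, &&Pv\in K^\circ, &&\langle Px,v\rangle=0,\\
&\bar Pu\in K^{\circ\circ}=K,\quad &&r\in\bar PK^\circ\subset K^\circ,\quad &&\langle u,r\rangle=0.
\end{aligned}
$$
Adding down each column, we find that $x^*\in K$, that $q-Mx^*\in K^\circ$, and, because $T\perp T^\perp$, that
$$\langle x^*,q-Mx^*\rangle=\langle Px+\bar Pu,\,Pv+r\rangle=\langle Px,v\rangle+\langle u,r\rangle=0.$$
Thus $x^*$ satisfies (3). The full theorem is as follows.

**Theorem 1** (Wright [10, Theorem 2]). *Let $K$ be a closed convex cone, let (4) and (5) hold, and let $(x,u,v)$ be a primal-dual solution of (6). Then $x^*=Px+\bar Pu$ solves (3). If in addition $Q$ is strictly monotone on $T^\perp$, then $x=x^*$, so that $x$ solves (3).*

*Proof.* Only the last assertion remains. Put $d=x^*-x=\bar P(u-x)\in T^\perp$. Applying $\bar P$ to (10) gives $\bar P(q-Mx^*)=\bar P(q-Mx)$, that is, $\bar PMd=0$. By (4), $\langle d,Qd\rangle=\langle d,\bar PMd\rangle=0$, and so $d=0$. ∎

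Exchanging $T$ and $T^\perp$ in (6) and (7) produces the companion program
$$\min_x\ \tfrac14\langle x,(M+M^*)x\rangle-\langle\bar Pq,x\rangle\quad\text{subject to}\quad P(q-Mx)\in PK^\circ,\quad \bar Px\in\bar PK, \tag{11}$$
together with its KKT conditions. The exchange preserves (5), and it preserves (4) with $(Q,-R^*,S)$ in place of $(S,R,Q)$. Theorem 1 therefore contains Wright's companion result.

**Theorem 2** (Wright [10, Theorem 3]). *Let $K$ be a closed convex cone, let (4) and (5) hold, and let $(x,u,v)$ be a primal-dual solution of (11). Then $\bar Px+Pu$ solves (3). If in addition $S$ is strictly monotone on $T$, then $x$ solves (3).*

The proof of Wright's theorems is now complete. For comparison, the argument in [10] computes the two projections of $M+M^*$, derives a normal cone inclusion from each projection of (7a), inverts one inclusion by conjugate duality, and joins the two with an addition lemma. Here (9) and (10) do all of the operator algebra. The cone facts (1) and (2) take the place of Wright's two lemmas; he mentions (1) himself as another route to the second of them.

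One might also read the last assertion of Theorem 1 as a claim about every minimizer of (6), with no multipliers supplied. The following supplement, which was not used above, shows that this stronger reading is also correct.

**Proposition 1.** *Let $K$ be a closed convex cone, let (4) and (5) hold, and let $Q$ be strictly monotone on $T^\perp$. Then every minimizer $x$ of (6) is part of a primal-dual solution, and hence solves (3).*

*Proof.* Let $B=P-\bar PM$. If $Bd=0$, then $d\in T^\perp$ and $\bar PMd=0$, so $d=0$ as in the proof of Theorem 1. Thus $B$ is invertible. The constraints of (6) state that
$$z:=Bx+\bar Pq=Px+\bar P(q-Mx)$$
lies in the convex cone $C=PK+\bar PK^\circ$. Let $g=\tfrac12(M+M^*)x-Pq$ be the gradient of the objective at the minimizer $x$. For each $c\in C$, the segment from $x$ to $x+B^{-1}(c-z)$ is feasible, so $\langle g,B^{-1}(c-z)\rangle\ge0$. Hence $w=-(B^*)^{-1}g$ belongs to $N_C(z)$.

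Take $u=v=w$. Since $B^*=P-M^*\bar P$, the equation $g+B^*w=0$ is (7a). Testing $w\in N_C(z)$ with points $c$ that differ from $z$ only in the $T^\perp$ component gives (7b), and testing with those that differ only in the $T$ component gives (7c). Theorem 1 now applies. ∎

## 4. Examples

We close with the coordinate form of (10) and a case in which multipliers fail to exist. Both examples use the standard inner product.

*Example 1.* Let $K=K_0\times K_1\subset\mathsf R^{n_0}\times\mathsf R^{n_1}$ be a product of closed convex cones, let $T=\mathsf R^{n_0}\times\{0\}$, and let
$$M=\begin{bmatrix}S_0&A\\-A^T&Q_1\end{bmatrix},$$
with $S_0$ and $Q_1$ symmetric positive semidefinite. Then $J=\operatorname{diag}(I,-I)$ and $x^*=(x_0,u_1)$, and (10) reads
$$\begin{bmatrix}q_0-S_0x_0-Au_1\\ q_1+A^Tx_0-Q_1u_1\end{bmatrix}=\begin{bmatrix}v_0\\ q_1+A^Tx_0-Q_1x_1\end{bmatrix}.$$
The second row amounts to $Q_1u_1=Q_1x_1$. This is the relation that the block arguments first isolate and then substitute; see [10, (25)] and [7, (2.2b)]. The reflection delivers the equation with the substitution already made. When $n_1=0$, we have $J=I$ and recover the classical QP formulation of a symmetric monotone LCP [5, Section 1.4].

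*Example 2.* Without strict monotonicity, a minimizer of (6) need not have multipliers. Let
$$L=\Big\{y\in\mathsf R^3\ \Big|\ y_3\ge\sqrt{y_1^2+y_2^2}\Big\},\qquad K=\mathsf R\times(-L),\qquad T=\mathsf R\times\{0\},$$
so that $K^\circ=\{0\}\times L$. Write $x=(t,y)$, and put $Mx=(y_1,-t,0,0)$ and $q=(1,0,1,1)$. Then (4) and (5) hold with $S=Q=0$.

Problem (6) minimizes $-t$ subject to $(t,1,1)\in L$. The constraint forces $t=0$, and every point $(0,y)$ is a minimizer. A solution of (3), however, would need $t=0$, $y_1=1$, $y_2+y_3=0$, and $-y\in L$. These conditions give $y_2\ge\sqrt{1+y_2^2}$, which is impossible. By Theorem 1, the system (7) has no solution.

Thus the KKT conditions, which [10] describes as necessary and sufficient, can fail to be necessary for a nonpolyhedral cone. Wright's theorem is unaffected, since it starts from a primal-dual solution.

## References

1. A. Asl, H. Lu, and J. Yang. A $J$-symmetric quasi-Newton method for minimax problems. arXiv:2202.02279, 2022.
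2. M. S. Bazaraa and J. J. Goode. On symmetric duality in nonlinear programming. *Operations Research*, 21:1–9, 1973.
3. M. Benzi, G. H. Golub, and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica*, 14:1–137, 2005.
4. R. W. Cottle. Symmetric dual quadratic programs. *Quarterly of Applied Mathematics*, 21:237–243, 1963.
5. R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* Academic Press, San Diego, 1992.
6. W. S. Dorn. Duality in quadratic programming. *Quarterly of Applied Mathematics*, 18:155–162, 1960.
7. A. Forsgren, P. E. Gill, and E. Wong. Primal and dual active-set methods for convex quadratic programming. *Mathematical Programming*, 159:469–508, 2016. arXiv:1503.08349.
8. S. M. Robinson. A reduction method for variational inequalities. *Mathematical Programming*, 80:161–169, 1998.
9. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton, N.J., 1970.
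10. S. J. Wright. On reduced convex QP formulations of monotone LCPs. *Mathematical Programming*, 90:459–473, 2001. Theorem and equation numbers refer to the manuscript of February 20, 2001.
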